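\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Accuracy Guarantee for\\ Private Sparse Least Absolute Deviation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FRAPPE algorithm of Liu, Mao, Zhang and Zhang fits a sparse median regression under differential privacy. Their main theorem bounds its error after $v$ outer rounds by $\sqrt{s\log p/N}+b_N+\sqrt{s}\rho^{v+1}$, where $b_N$ is the privacy cost and $\rho$ is the initial error. We give a short, self-contained proof of this rate for every round. One recursion controls both the error and the number of non-zero coordinates of the noisy iterates, so a union bound handles the reuse of data between rounds. The proof needs no exact Lasso solution, cone condition, support recovery or chaining. The printed statement requires a correction. Its penalty level yields $s\rho^{v+1}$ as the last term, and an example shows that the extra factor $\sqrt s$ cannot be removed. The stated rate holds once the second term of the penalty is lowered by that factor. Both penalties reach the final rate $\sqrt{s\log p/N}+b_N$.
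\end{abstract}

\section{Introduction}

Least absolute deviation (LAD) regression tolerates errors that have no moments, but its loss is not smooth. This matters under differential privacy, where each extra iteration spends part of the budget. Liu, Mao, Zhang and Zhang \cite{LMZZ} addressed the problem with FRAPPE, a double-loop algorithm. Its outer loop replaces the LAD loss by a square loss through a Newton-type transformation of the responses. Its inner loop runs noisy iterative soft thresholding. The main result of their paper is the accuracy guarantee \cite[Theorem 3]{LMZZ}.

The obstacle in proving such a guarantee is that every round uses the same data. The indicators that define the pseudo responses are therefore evaluated at a data-dependent point. A bound that is uniform over all points costs $\sqrt{p/N}$, which loses the benefit of sparsity. The non-private analysis in \cite{CLMY} proves that every iterate is supported inside the true support, at the price of an irrepresentable condition and a support recovery theorem. For FRAPPE there is also noise in all $p$ coordinates. This suggests a question: \emph{can the rate be read off directly from the thresholding step that the algorithm performs?}

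We show that it can. Our contributions are as follows.
\begin{itemize}
\item We compare the noisy iterates directly with the true weight. A deterministic recursion (Lemma~\ref{lem:inner}) replaces the separate analyses of the Lasso error and the optimization error, and it also bounds the size of the support.
\item We measure the empirical score by its Euclidean distance from a cube, rather than by its largest coordinate. For this distance, Hoeffding's inequality and a union bound over sparse vectors already give the final rate (Lemma~\ref{lem:union}), so no local expansion of the empirical process is needed. The initial point may be dense, and a convexity argument handles it (Lemma~\ref{lem:convex}).
\item We show that \cite[Theorem 3]{LMZZ} is not true exactly as printed (Proposition~\ref{prop:sharp}). Theorem~\ref{thm:main} proves its full rate with a corrected penalty, and also gives the rate for the printed penalty.
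\end{itemize}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:alg} recalls the model and the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation:}
We write $A\lesssim B$ for $A=O(B)$ and $A\asymp B$ for $A=\Theta(B)$. The number of non-zero coordinates of $g$ is $\|g\|_0$. Soft thresholding acts on each coordinate by $\soft(g,\ell)_j=\sign(g_j)(|g_j|-\ell)_+$. The Euclidean distance from $g$ to the cube $[-\ell,\ell]^p$ is
\[
\dist_\ell(g)=\|\soft(g,\ell)\|_2 .
\]

\section{Preliminaries and Related Works}\label{sec:related}

\subsection{Robust Linear Regression}

The pseudo response transformation is due to Chen, Liu, Mao and Yang \cite{CLMY}, whose paper is the closest predecessor of \cite{LMZZ}. They bound the surrogate gradient in the maximum norm, apply Lasso theory, and prove support inclusion in order to start the next round. Wang and Shen \cite{WS} extend the method to errors that depend on the covariates, again under an irrepresentable condition. We keep the Newton expansion of \cite{CLMY}, which appears as \eqref{eq:newton} below.

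Our other tools also have precedents. Belloni and Chernozhukov \cite{BC} use empirical process bounds over sparse models and control the model size of penalized quantile regression. Our third-moment condition resembles their restricted nonlinearity condition. Bounding the number of false non-zero coordinates of thresholded iterates is an idea found in Xiao and Zhang \cite{XZ} and Ndaoud \cite{Nd}. The use of convexity to simplify LAD asymptotics is familiar from Pollard \cite{Po}, and local bounds on LAD subgradients are central to Shen, Li, Cai and Xia \cite{SLCX}. What we add is a combination of these ideas that closes the induction for the noisy iterates.

\subsection{Differentially Private Regression}

Many analyses of private sparse regression use hard thresholding, which fixes the support size in advance. Examples are \cite{CWZ,WG} for the square loss, \cite{CYZZ} for the Huber loss and \cite{SWWY} for the quantile loss. FRAPPE uses soft thresholding, so the sparsity of its iterates has to be proved. Table~\ref{tab:compare} compares the approaches.

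The argument outlined in \cite{LMZZ} iterates a one-round bound with three parts: the transformation error, the optimization error and the sparse least squares error. Its details are in a supplement that is not part of the arXiv text, and we have not consulted it. Our comparison is with that outline and with \cite{CLMY}. We use no result from either paper.

\begin{table}[ht]
\centering\small
\caption{How the analyses of pseudo response methods keep the iterates sparse.}\label{tab:compare}
\begin{tabular}{l|lcl}
\hline\hline
Work & Update & Privacy noise & Source of sparsity\\
\hline
\cite{CLMY,WS} & exact Lasso & no & irrepresentable condition, support recovery\\
\cite{SWWY} & hard thresholding & yes & imposed by the algorithm\\
This paper & soft thresholding & yes & the recursion that bounds the error\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem and Algorithm}\label{sec:alg}

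\subsection{Problem Formulation}

We observe $y_i=x_i^\top\beta^*+e_i$ for $1\le i\le N$, with $x_i\in\mathbb R^p$. The errors are i.i.d., independent of the covariates, and have distribution function $F$ and density $f$. The weight $\beta^*$ has support $S$ of size $s\ge1$, and $\|\beta^*\|_2\le c_\beta$ for a constant $c_\beta$. Let $\hS=N^{-1}\sum_i x_ix_i^\top$, and let $\Pi$ be the projection onto the Euclidean ball of radius $c_\beta$ centered at the origin.

\subsection{The FRAPPE Algorithm}

Draw a uniformly random set $J$ of $n$ indices, and compute an estimator $\hb_0$ from the observations in $J$. Any method is allowed, including the elastic net LAD estimator suggested in \cite{LMZZ}. Put $\hb_1=\hb_0+u_0$ with $u_0\sim N(0,\sigma_0^2I_p)$. Round $v=1,\dots,V$ first computes
\begin{align*}
\hf_v&=\max\Big\{\frac1{Nh_v}\sum_{i=1}^N K\Big(\frac{y_i-x_i^\top\hb_v}{h_v}\Big)+\xi_v,\ \frac1{c_f}\Big\},\\
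\widetilde y_{i,v}&=x_i^\top\hb_v-\hf_v^{-1}\big(\ind{y_i\le x_i^\top\hb_v}-\tfrac12\big),
\qquad H_v(\beta)=\frac1{2N}\sum_{i=1}^N(\widetilde y_{i,v}-x_i^\top\beta)^2 .
\end{align*}
It then starts from $\hb_{v,0}=\hb_v$, performs the updates
\begin{equation}\label{eq:update}
\hb_{v,t}=\Pi\,\soft\big(\hb_{v,t-1}-\eta\nabla H_v(\hb_{v,t-1})-\eta u_{v,t},\ \eta\lambda_v\big),\qquad 1\le t\le T,
\end{equation}
and returns $\hb_{v+1}=\hb_{v,T}$.

The injected noises are centered Gaussians, independent of each other and of the data. With $G=4c_x^2c_\beta+c_f$, their scales are those of \cite[Theorem 1]{LMZZ}:
\[
\operatorname{Var}(\xi_v)=\frac{24B^2V\log(1/\delta)}{(N\epsilon h_v)^2},\qquad
\operatorname{Cov}(u_{v,t})=\frac{6G^2TV\log(1/\delta)}{(N\epsilon)^2}I_p .
\]
That theorem takes $\sigma_0^2=24c_x^2\log(n/(N\delta))/(\epsilon\lambda_{02}N)^2$, where $\lambda_{02}$ is the ridge parameter of the elastic net. Our proof allows any deterministic $\sigma_0\ge0$. We study accuracy only, and do not use the privacy guarantee.

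The step size is $\eta=1/(2L)$. Put $\kappa=1-\mu/(2L)$ and $\omega_N=pG^2\log(1/\delta)/(N\epsilon)^2$. The number $T$ of inner steps is at least $\lceil\log_\kappa\omega_N\rceil$ and at most a constant multiple of it. As in \cite{LMZZ}, this choice presupposes $\omega_N<1$.

\section{Main Theoretical Results}\label{sec:theory}

All limits are taken as $N\to\infty$.

\begin{assum}\label{as:x}
We have $\|x_i\|_2\le c_x$, where $c_x$ may grow with $p$. For positive constants $\mu,L,M$, the eigenvalues of $\hS$ lie in $[\mu,L]$, and $N^{-1}\sum_i|x_i^\top u|^3\le M$ for every unit vector $u$.
\end{assum}

\begin{assum}\label{as:f}
The density $f$ is bounded and Lipschitz, $F(0)=1/2$, and $f(0)\ge1/c_f$ for a constant $c_f>0$.
\end{assum}

\begin{assum}\label{as:K}
The kernel $K\le B$ is Lipschitz, vanishes outside $[-1,1]$ and integrates to one.
\end{assum}

\begin{assum}\label{as:dim}
We have $N\asymp p^{a+1}$ for some $a>0$, and $n\lesssim N/\sqrt p$. The number $V$ is fixed, $\epsilon=O(1)$ and $\delta\le1/2$.
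\end{assum}

\begin{rem}
These assumptions spell out conventions that \cite{LMZZ} leaves implicit. The errors have median zero, $\mu$ and $L$ are the curvature constants of $H_v$, and the floor in $\hf_v$ does not exceed $f(0)$. Remarks 3 and 4 of that paper treat the privacy budget and $V$ as constants. Its Assumption 4 implies our conditions on $N$ and $n$.

Assumption~\ref{as:x} needs a further comment. In \cite{LMZZ}, $c_x$ is a constant, and then the third-moment bound is automatic with $M=c_x^3$. However, $\mu p\le\operatorname{tr}\hS\le c_x^2$, so $c_x$ and $\mu$ cannot both stay constant as $p$ grows. Keeping $c_x$ constant makes the claimed rate unattainable (Proposition~\ref{prop:sharp}(ii)). We therefore retain only the third-moment consequence and let $c_x$ grow. It enters the rate only through $G$. For a random design, it is enough that Assumption~\ref{as:x} holds with probability tending to one.
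\end{rem}

\subsection{Statistical Accuracy}

The rates in \cite{LMZZ} are expressed through
\begin{gather*}
\rho=\sigma_0\sqrt p\log N+\sqrt{\frac{s\log p}{n}},\qquad
b_N=\frac{G\sqrt{p\log(1/\delta)\log(N\epsilon)}}{N\epsilon},\\
\tau_N=\sqrt{\frac{s\log p}{N}}+b_N,\qquad a_v=\tau_N+\sqrt s\,\rho^v .
\end{gather*}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:x}--\ref{as:dim} hold, and suppose that $\|\hb_0-\beta^*\|_2=\OP(\sqrt{s\log p/n})$. Take $h_v\asymp a_v$, and let $C_0$ be a sufficiently large constant.
\begin{enumerate}
\item[(a)] If $\sqrt s\,\rho=O(1)$ and $\lambda_v=C_0(\sqrt{\log p/N}+\rho^{v+1})$, then for every $1\le v\le V$,
\begin{equation}\label{eq:rate}
\|\hb_{v+1}-\beta^*\|_2=\OP\Big(\sqrt{\frac{s\log p}{N}}+b_N+\sqrt s\,\rho^{v+1}\Big).
\end{equation}
\item[(b)] If $s\rho=O(1)$ and $\lambda_v=C_0(\sqrt{\log p/N}+a_v\rho)$, then \eqref{eq:rate} holds with $s\rho^{v+1}$ as its last term.
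\end{enumerate}
\end{thm}

\begin{rem}
The bound \eqref{eq:rate} is exactly the conclusion of \cite[Theorem 3]{LMZZ}. For $v=1$, the penalty and the bound in (a) are those of \cite[Theorem 2]{LMZZ}. The condition $\sqrt s\rho=O(1)$ is the contraction requirement invoked in Remark 3 of that paper.

Part (b) uses the penalty printed in \cite[Theorem 3]{LMZZ}. It gives the printed conclusion when $s$ is bounded, and also as soon as $s\rho^{v+1}\lesssim\tau_N$. When $\rho\asymp\sqrt{s\log p/n}$, its condition reads $s^3\log p\lesssim n$, which follows from condition (C5) of \cite{CLMY}. In that regime both parts give the final rate $\tau_N$ once $v\ge\log(N/\log p)/\log(n/(s\log p))>0$, because their last terms are $O(\rho^v)$.
\end{rem}

\begin{rem}\label{rem:sparse}
Theorem~\ref{thm:main} does not require a sparse initial estimator. If $\|\hb_0\|_0=\OP(s)$, the proof is shorter and Lemma~\ref{lem:convex} is not needed. In that case $\hb_0$ may depend on all the data, and the conditions $n\lesssim N/\sqrt p$ and $\epsilon=O(1)$ can be dropped.
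\end{rem}

\subsection{Necessity of the Corrections}

\begin{prop}\label{prop:sharp}
Let the errors be standard normal, and take $\epsilon=\lambda_{02}=1$ and $\delta=1/N$.
\begin{enumerate}
\item[(i)] There is an instance of Theorem~\ref{thm:main}(b) with $N=p^5$, $n=p^2$ and $s=\lceil\sqrt p\rceil$ in which $\tau_N+\sqrt s\rho^2=o(s\rho^2)$, while $\|\hb_2-\beta^*\|_2\gtrsim s\rho^2$ with probability tending to one. Thus \eqref{eq:rate} fails for the printed penalty.
\item[(ii)] Let the covariates be i.i.d.\ with $\|x_i\|_2\le c_x$ for a constant $c_x$, and let $N=p^3$, $n=p^2$, $s=1$. There are two values of $\beta^*$ such that $\hb_0=0$ has the required initial accuracy at both, but no estimator satisfies \eqref{eq:rate} at both.
\end{enumerate}
\end{prop}

Both choices of $N,n,s$ satisfy Assumption 4 of \cite{LMZZ}.

\section{Conclusion}\label{sec:conc}

The accuracy of FRAPPE follows from one property of its update: a soft-thresholded vector can have many false non-zero coordinates only if its input is far from the truth. The recursion for the error therefore also bounds the support size, and a union bound starts the next round. With the corrected penalty, this proves the rate of \cite{LMZZ} in every round. Reducing the dependence of $b_N$ on $p$ is a separate question that we have not addressed.

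\appendix

\section{Proof of Theorem \ref{thm:main}}

We condition on the design and take $N$ large, so that $p\le N$ and $\log N\asymp\log p$. We use three textbook facts \cite{BLM,Ve}. In the first two, the $X_i$ are independent and $Y=\sum_i(X_i-\E X_i)$.
\begin{itemize}
\item \emph{Hoeffding.} If $X_i$ lies in an interval of length $c_i$, then $\mathbb P(Y>t)\le\exp(-2t^2/\sum_i c_i^2)$.
\item \emph{Bernstein.} If $|X_i|\le c$ and $\sum_i\E X_i^2\le\nu$, then $\mathbb P(|Y|>\sqrt{2\nu z}+cz)\le2e^{-z}$.
\item \emph{Nets.} The unit ball and the unit sphere of $\mathbb R^k$ each contain a $\gamma$-net with at most $(1+2/\gamma)^k$ points.
\end{itemize}

\subsection{The Inner Loop}

\begin{lem}\label{lem:inner}
Suppose that $\nabla H_v(\beta^*)=w+\zeta$ with $\|w\|_\infty\le\lambda_v/2$. Then both $\|\hb_{v+1}-\beta^*\|_2$ and $\frac12\eta\lambda_v\|\hb_{v+1}\|_0^{1/2}$ are at most
\[
\kappa^T\|\hb_v-\beta^*\|_2+\frac{\|\zeta\|_2+2\sqrt s\lambda_v}{\mu}+\eta\sum_{t=1}^T\kappa^{T-t}\|u_{v,t}\|_2 .
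\]
\end{lem}

\begin{proof}
Write $\lambda=\lambda_v$. Since $\nabla H_v(\beta)=\hS(\beta-\beta^*)+w+\zeta$, the vector thresholded in \eqref{eq:update} is $\beta^*-\eta w+q_t$, where
\[
q_t=(I_p-\eta\hS)(\hb_{v,t-1}-\beta^*)-\eta(\zeta+u_{v,t}).
\]
Put $Q_t=\|q_t\|_2+2\eta\lambda\sqrt s$ for $t\ge1$, and $Q_0=\|\hb_v-\beta^*\|_2$.

The vector $\soft(\beta^*-\eta w,\eta\lambda)$ vanishes off $S$ and is within $2\eta\lambda$ of $\beta^*$ in each coordinate of $S$. Soft thresholding and $\Pi$ are $1$-Lipschitz, and $\Pi\beta^*=\beta^*$. Hence $\|\hb_{v,t}-\beta^*\|_2\le Q_t$.

A coordinate $j\notin S$ survives the threshold only if $|q_{t,j}|>\eta\lambda/2$, and $\Pi$ preserves supports. Hence
\[
\|\hb_{v,t}\|_0\le s+4\|q_t\|_2^2/(\eta\lambda)^2\le4Q_t^2/(\eta\lambda)^2 .
\]
Finally, $\|I_p-\eta\hS\|_{\rm op}\le\kappa$ gives $Q_t\le\kappa Q_{t-1}+\eta(\|\zeta\|_2+2\sqrt s\lambda+\|u_{v,t}\|_2)$. Iterate this inequality and use $\eta/(1-\kappa)=1/\mu$.
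\end{proof}

\subsection{The Sampling Error}

For an index set $I$ and a bandwidth $h$, define the centered score and kernel sums
\begin{align*}
W_I(\beta)&=\frac1N\sum_{i\in I}x_i\big\{\ind{y_i\le x_i^\top\beta}-F(x_i^\top(\beta-\beta^*))\big\},\\
Z_I(\beta)&=\frac1N\sum_{i\in I}\Big\{K\Big(\frac{y_i-x_i^\top\beta}{h}\Big)-\E K\Big(\frac{y_i-x_i^\top\beta}{h}\Big)\Big\}.
\end{align*}
The expectation is taken with $\beta$ fixed. We omit $I$ when it contains all indices.

\begin{lem}\label{lem:union}
Let $\ell=C_1\sqrt{\log p/N}$ for a large enough constant $C_1$. Fix $I$, a center $\beta^\circ\in\mathbb R^p$ and $h\ge N^{-1/2}$. With probability at least $1-1/N$,
\[
\dist_\ell(W_I(\beta))\le\sqrt k\,\ell,\qquad |Z_I(\beta)|\le\sqrt{h|I|/N}\,\sqrt k\,\ell+k\ell^2
\]
simultaneously for all $1\le k\le p$ and all $\beta$ with $\|\beta-\beta^\circ\|_0\le k$ and $\|\beta-\beta^\circ\|_2\le N$.
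\end{lem}

\begin{proof}
The $k$-sparse vectors in the unit ball contain an $N^{-3}$-net $\mathcal G_k$ of size at most $p^k(3N^3)^k\le N^{5k}$. Round $\beta$ to a point $\beta'\in\beta^\circ+N\mathcal G_k$ within distance $N^{-2}$. Since $\|x_i\|_2^2\le NL$, we have $|x_i^\top(\beta-\beta')|\le\gamma:=\sqrt L N^{-3/2}$.

For $u\in\mathcal G_k$ put $t_i=x_i^\top(\beta'-\beta^*)+\gamma\sign(x_i^\top u)$. Monotonicity of the indicator, boundedness of $f$ and $N^{-1}\sum_i|x_i^\top u|\le\sqrt L$ give
\[
u^\top W_I(\beta)\le\frac1N\sum_{i\in I}(x_i^\top u)\{\ind{e_i\le t_i}-F(t_i)\}+2\gamma\|f\|_\infty\sqrt L .
\]
The first term on the right depends only on $(u,\beta')$. By Hoeffding's inequality, it exceeds $\sqrt k\ell/2$ with probability at most $\exp(-Nk\ell^2/(2L))\le N^{-12k}$.

The kernel values are bounded and have second moment $O(h)$. By Bernstein's inequality, outside an event of probability $2N^{-12k}$,
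\[
|Z_I(\beta')|\lesssim\big(\sqrt{h|I|k\log N}+k\log N\big)/N .
\]
The failure probabilities over all $k,u,\beta'$ sum to at most $3\sum_{k\ge1}N^{-2k}\le1/N$. We work outside these events.

Since $|Z_I(\beta)-Z_I(\beta')|\lesssim\gamma/h\lesssim1/N$, the bound on $Z_I$ follows. Since $\|W_I(\beta)\|_2\le\sqrt L$, replacing $u\in\mathcal G_k$ by an arbitrary $k$-sparse unit vector costs at most $\sqrt LN^{-3}$. Thus any $k$ coordinates of $W_I(\beta)$ have Euclidean norm less than $\sqrt k\ell$. In particular, fewer than $k$ coordinates exceed $\ell$ in absolute value. Only these contribute to $\dist_\ell(W_I(\beta))$, which is therefore at most $\sqrt k\ell$.
\end{proof}

The next lemma is used only for the subsample in the first round.

\begin{lem}\label{lem:convex}
Fix $I$, $\beta^\circ$ and $r>0$, and let $\Lambda_I=\|\sum_{i\in I}x_ix_i^\top\|_{\rm op}$. Then
\[
\E\sup_{\|z\|_2\le r}\|W_I(\beta^\circ+z)-W_I(\beta^\circ)\|_2\lesssim(\Lambda_I r+c_xp)/N .
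\]
\end{lem}

\begin{proof}
Let $\psi_i(t)=\ind{y_i\le x_i^\top\beta^\circ+t}-\ind{y_i\le x_i^\top\beta^\circ}$. The function $\Phi(z)=\sum_{i\in I}\int_0^{x_i^\top z}\psi_i(t)\,dt$ is non-negative and convex, with subgradient $g(z)=\sum_{i\in I}x_i\psi_i(x_i^\top z)$. The increment in the lemma equals $(g(z)-\E g(z))/N$, so it suffices to bound $\E\sup_{\|z\|_2\le r}\|g(z)\|_2$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^p$ points, scaled by $4r$. Every unit vector has inner product at least $2r$ with some point of $\mathcal N$, so the convex hull of $\mathcal N$ contains the ball of radius $2r$. For $\|z\|_2\le r$ and any unit vector $u$, convexity gives
\[
r\,u^\top g(z)\le\Phi(z+ru)-\Phi(z)\le\max_{\mathcal N}\Phi .
\]
At each point of $\mathcal N$, $\Phi$ is a sum of independent variables in $[0,R]$, where $R=4rc_x$. Its mean is at most $m=8\|f\|_\infty\Lambda_Ir^2$. The inequality $e^t\le1+2t$ on $[0,1]$ gives $\E e^{\Phi/R}\le e^{2m/R}$. By Jensen's inequality, $\E\max_{\mathcal N}\Phi\le2m+Rp\log5$. Dividing by $r$ finishes the proof.
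\end{proof}

\subsection{The Outer Loop}

Since $\|\hb_{v+1}-\beta^*\|_2\le2c_\beta$, we may assume $\tau_N\le1$. Let $\theta=\sqrt s$ in part (a) and $\theta=s$ in part (b), so that $\theta\rho\lesssim1$. Define the target errors
\[
d_1=\rho,\qquad d_v=\tau_N+\theta\rho^v\quad(v\ge2).
\]
Substituting the definitions of $\lambda_v$ and $h_v$ and using $\theta\rho\lesssim1$, we obtain
\begin{equation}\label{eq:scales}
\sqrt s\lambda_v+b_N\asymp d_{v+1},\qquad
d_v(d_v+h_v)\lesssim d_{v+1}\lesssim h_v\lesssim1,\qquad d_v\lesssim\sqrt s\,h_v .
\end{equation}
For the product bound, use $\rho(\rho+a_1)\lesssim\tau_N+\sqrt s\rho^2$ when $v=1$. When $v\ge2$, use $h_v\lesssim d_v$ and $(\theta\rho^v)^2\lesssim\theta\rho^{v+1}$.

Next, $\omega_N<1$ implies $\log(N\epsilon)\gtrsim\log p$. Also $T\lesssim\log(N\epsilon)$ and $\kappa^T\le\omega_N\le b_N$. The noise variances and $d_v/h_v\lesssim\sqrt p$ then give
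\begin{equation}\label{eq:noise}
d_v\E|\xi_v|+\eta\sum_{t=1}^T\kappa^{T-t}\E\|u_{v,t}\|_2\lesssim b_N .
\end{equation}

We prove the following by induction on $v\le V$, where $Z$ uses the bandwidth $h_v$:
\begin{equation}\label{eq:ind}
\|\hb_v-\beta^*\|_2=\OP(d_v),\qquad
D_v:=\dist_{2\ell}(W(\hb_v))+\frac{d_v}{h_v}|Z(\hb_v)|=\OP(d_{v+1}).
\end{equation}

\medskip\noindent\textbf{Step 1: \eqref{eq:ind} implies the theorem for round $v$.}
Write $\Delta=\hb_v-\beta^*$. The definition of the pseudo responses gives
\begin{equation}\label{eq:newton}
\hf_v\nabla H_v(\beta^*)=W(\hb_v)+(f(0)-\hf_v)\hS\Delta
+\frac1N\sum_{i=1}^Nx_i\big\{F(x_i^\top\Delta)-\tfrac12-f(0)x_i^\top\Delta\big\}.
\end{equation}
The expression in braces is $O((x_i^\top\Delta)^2)$. By H\"older's inequality and the third-moment bound, the last term has norm $O(\|\Delta\|_2^2)$.

Before noise and truncation, the kernel estimate equals
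\[
\frac{Z(\hb_v)}{h_v}+\frac1N\sum_{i=1}^N\int K(t)f(x_i^\top\Delta+h_vt)\,dt .
\]
The density is Lipschitz, and truncation at $1/c_f\le f(0)$ cannot increase the distance to $f(0)$. Hence
\[
|\hf_v-f(0)|\lesssim\|\Delta\|_2+h_v+|Z(\hb_v)|/h_v+|\xi_v| .
\]
Let $\hf_vw$ be the projection of $W(\hb_v)$ onto $[-2\ell,2\ell]^p$, and let $\zeta=\nabla H_v(\beta^*)-w$. If $C_0\ge4c_fC_1$, then $\|w\|_\infty\le2c_f\ell\le\lambda_v/2$. By \eqref{eq:scales}--\eqref{eq:newton},
\begin{equation}\label{eq:zeta}
\|\zeta\|_2\lesssim\dist_{2\ell}(W(\hb_v))+\|\Delta\|_2\Big(\|\Delta\|_2+h_v+\frac{|Z(\hb_v)|}{h_v}+|\xi_v|\Big)=\OP(d_{v+1}).
\end{equation}
Lemma~\ref{lem:inner}, together with \eqref{eq:scales}, \eqref{eq:noise} and $\kappa^T\le b_N$, now yields
\begin{equation}\label{eq:out}
\|\hb_{v+1}-\beta^*\|_2+\lambda_v\|\hb_{v+1}\|_0^{1/2}=\OP(d_{v+1})=\OP(\sqrt s\lambda_v+b_N).
\end{equation}
This contains the conclusion of the theorem for round $v$.

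\medskip\noindent\textbf{Step 2: \eqref{eq:out} for round $v-1$ implies \eqref{eq:ind} for round $v$.}
The first claim in \eqref{eq:ind} is immediate. Let $k=\max\{1,\|\hb_v\|_0\}$. Since $\ell\lesssim\lambda_{v-1}$, \eqref{eq:out} gives
\[
\sqrt k\,\ell=\OP(\sqrt s\,\ell+b_N)=\OP(\tau_N).
\]
Apply Lemma~\ref{lem:union} with all indices and center $0$. It holds for all $k$ and $\beta$ at once, so their dependence on the data does not matter. Thus
\[
D_v=\OP\Big(\tau_N+\frac{d_v\tau_N}{\sqrt{h_v}}+\frac{d_v\tau_N^2}{h_v}\Big)=\OP(\tau_N),
\]
because $d_v^2\lesssim h_v$, $\tau_N\lesssim h_v$ and $d_v\lesssim1$ by \eqref{eq:scales}.

\medskip\noindent\textbf{Step 3: \eqref{eq:ind} holds for $v=1$.}
We have $\|\hb_1-\beta^*\|_2\le\|\hb_0-\beta^*\|_2+\|u_0\|_2=\OP(\rho)$. If $\|\hb_0\|_0=\OP(s)$, condition on $u_0$ and repeat Step 2 with center $u_0$ and $k=\max\{1,\|\hb_0\|_0\}$. This completes the proof in the setting of Remark~\ref{rem:sparse}.

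For a general $\hb_0$, we split the sums over $J$ and $J^c$. From $\epsilon\lesssim1$ and $c_x^2\ge\mu p$ we have
\begin{equation}\label{eq:blow}
b_N\gtrsim\frac{c_x^2\sqrt{p\log p}}{N}\gtrsim\frac{c_xp}{N}+p\ell^2 .
\end{equation}
Put $\beta^\circ=\beta^*+u_0$ and $\rho_0=\sqrt{s\log p/n}$, so that $\|\hb_1-\beta^\circ\|_2=\OP(\rho_0)$. Given $J$, the point $\hb_1$ is independent of the errors in $J^c$, and $\beta^\circ$ is independent of all errors. We may therefore apply Lemma~\ref{lem:union} conditionally to $J^c$ with center $\hb_1$, and to $J$ with center $\beta^\circ$. Take $k=p$ for $Z_J(\hb_1)$, and $k=1$ for $W_{J^c}(\hb_1)$, $Z_{J^c}(\hb_1)$ and $W_J(\beta^\circ)$. With probability tending to one,
\begin{align}
\dist_{2\ell}(W(\hb_1))&\le2\ell+\|W_J(\hb_1)-W_J(\beta^\circ)\|_2,\label{eq:W1}\\
|Z(\hb_1)|&\le\sqrt{h_1}\,\ell+\sqrt{h_1np/N}\,\ell+2p\ell^2.\label{eq:Z1}
\end{align}
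Sampling without replacement gives $\E\|\sum_{i\in J}(x_ix_i^\top-\hS)\|_F^2\le nc_x^4$, so $\E\Lambda_J\le nL+\sqrt n\,c_x^2$. Apply Lemma~\ref{lem:convex} given $(J,u_0)$, with $r$ an arbitrarily large constant multiple of $\rho_0$. By Markov's inequality and \eqref{eq:blow}, the last term of \eqref{eq:W1} is
\[
\OP\Big(\frac{\sqrt{ns\log p}+c_x^2\sqrt{s\log p}+c_xp}{N}\Big)=\OP(\tau_N).
\]
For \eqref{eq:Z1}, use $\rho\lesssim h_1\lesssim1$, $np/N\lesssim\sqrt p$ and the inequality of arithmetic and geometric means:
\[
\frac{\rho}{h_1}|Z(\hb_1)|\lesssim\ell+\ell(\rho\sqrt p)^{1/2}+p\ell^2
\lesssim\ell+\rho\sqrt p\,\ell+p\ell^2\lesssim\ell+\rho^2+p\ell^2\lesssim d_2 .
\]
Hence $D_1=\OP(d_2)$, which completes the induction.\qed

\section{Proof of Proposition \ref{prop:sharp}}

(i) Let the covariates have independent uniform $\pm1$ entries, so that $c_x=\sqrt p$. The empirical second and fourth moment tensors differ from their means by $\OP(p^2/\sqrt N)=o_{\mathbb P}(1)$ in Frobenius norm. Since $\E(x_i^\top u)^4\le3$ for unit $u$, Assumption~\ref{as:x} holds with $\mu=1/2$, $L=2$ and $M=3$, with probability tending to one. Take $c_f=3$, $c_\beta=2$ and $\beta_j^*=s^{-1/2}$ on $S$. Then
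\[
\rho\asymp p^{-3/4}\sqrt{\log p},\qquad s\rho\to0,\qquad \tau_N\asymp p^{-9/4}\sqrt{\log p}=o(\sqrt s\rho^2).
\]

Without noise, the update \eqref{eq:update} for $v=1$ is a $\kappa$-contraction. Let $\widetilde\beta$ be its fixed point. Then $\|\hb_{1,t}-\widetilde\beta\|_2\le\kappa\|\hb_{1,t-1}-\widetilde\beta\|_2+\eta\|u_{1,t}\|_2$. By \eqref{eq:noise} and $\kappa^T\le b_N$, we get $\|\hb_2-\widetilde\beta\|_2=\OP(b_N)$. It remains to bound $\|\widetilde\beta-\beta^*\|_2$ from below.

If this distance is at least $s^{-1/2}$, it exceeds $s\rho^2$ for large $p$. Otherwise $\widetilde\beta$ is positive on $S$ and lies in the interior of the ball of radius $c_\beta$. The fixed point equation then gives $\nabla_jH_1(\widetilde\beta)=-\lambda_1$ for $j\in S$. With $w$ and $\zeta$ from Step 1,
\[
C_0s\rho^2\le\sqrt s\lambda_1\le L\|\widetilde\beta-\beta^*\|_2+\sqrt s\|w\|_\infty+\|\zeta\|_2 .
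\]
In the first round, $w$ and $\zeta$ do not depend on the penalty. We may thus use \eqref{eq:zeta} with $\theta=\sqrt s$. The last two terms are then $\OP(\tau_N+\sqrt s\rho^2)=o_{\mathbb P}(s\rho^2)$, and the claim follows.

(ii) Some coordinate $j$ has $\E x_{ij}^2\le c_x^2/p$. Let $\beta^*$ equal $\pm1/p$ in that coordinate and zero elsewhere. In both cases $\hb_0=0$ has error $1/p\le\sqrt{\log p/n}$. The Kullback--Leibler divergence between the two laws of the data is $2N\E x_{ij}^2/p^2\le2c_x^2$. For any test between two laws with divergence $D$, the two error probabilities sum to at least $e^{-D}/2$ \cite[Lemma 2.6]{Ts}. Hence no estimator has error $o_{\mathbb P}(1/p)$ under both laws. On the other hand, $\rho\asymp\sqrt{\log p}/p$, so the rate in \eqref{eq:rate} is $O(p^{-3/2}\sqrt{\log p})=o(1/p)$ for every $v\ge1$.\qed

\end{document}
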